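# Subexponential planning in partially-observable continuous domains with localized switching

Claude

*Autonomous unpublished manuscript*

**Abstract** The cost of point-based POMDP planning is governed by the size of the reachable belief space. We determine this size, up to logarithmic factors in the exponent, for continuous-state models with Gaussian noise whose mode and observation probabilities are constants plus finite sums of Gaussians. The model and the dimension $D$ are fixed. In unbounded space, suppose that far from these Gaussians each action either resets the state or applies one affine map with random offset, and that products of the linear parts grow at most polynomially. We show that $\exp(\tilde O(\sqrt T))$ points then cover, in expected total variation, the beliefs reached by every policy in $T$ steps. For a robot translating in a cubical room of $n$ noise-sized cells the bound is $\exp(\tilde O(\min\{\sqrt T,n^{1/(D+1)}\}))$. It is quasi-polynomial if the robot is blind and only the walls cause switching. Point-based value iteration finds an $\epsilon$-optimal policy within the same bounds, with no observability or mixing assumption. At inverse-polynomial accuracy both exponents are optimal for covers in every dimension. Under the exponential time hypothesis they are also optimal for computing the value of tasks in which an automaton restricts the actions.

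**Keywords** Partially observable Markov decision process · Planning · Reachable beliefs · Switching dynamics

**Mathematics Subject Classifications** 90C40 · 68T37 · 68Q25

## 1 Introduction

A robot that is uncertain of its position must plan over probability distributions, or *beliefs*. The resulting partially observable Markov decision process (POMDP) is hard for two reasons. The number of histories is exponential in the horizon $T$, and on a grid of $n$ cells the number of distinguishable beliefs is exponential in $n$. General POMDPs are PSPACE-hard [13], but physical domains have more structure. Motion is noisy, and the complicated behavior is often confined to a few places, such as a patch of rough terrain or the range of a beacon.

Porta et al. [15] represent continuous models, beliefs and value functions by sums of Gaussians. Brunskill, Kaelbling, Lozano-Pérez and Roy [3] extend this approach to dynamics that switch between linear modes according to the state. Their updates have closed forms, but the number of Gaussians grows exponentially with the horizon, and their error bound requires belief points that are dense in the whole belief space. They note that only the reachable beliefs should matter, and leave the analysis of that set for future work [3, footnote 5].

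There is good reason to study this set. Hsu et al. [6] showed that approximate planning takes time polynomial in its covering number, and Roy et al. [16] found experimentally that the beliefs of a navigating robot compress to few dimensions. Known guarantees, however, need other assumptions. Golowich et al. [4] plan in quasi-polynomial time in finite POMDPs whose observations separate all beliefs, and Kara and Yüksel [9] assume that the filter forgets its past. A robot between beacons observes nothing and may forget very slowly. The particle methods of Lim et al. [11] need neither assumption, but their search trees are exponential in the horizon.

In this paper we bound the reachable belief space of switching-mode models, under the conditions of Section 3. For a fixed model in open space its logarithmic size is $\tilde O(\sqrt T)$ in every dimension. In a cubical room with translational motion it is also $\tilde O(n^{1/(D+1)})$. Here $\tilde O$ hides a model-dependent power of a logarithm of the horizon, the spatial extent and the inverse accuracy. Thus a planar room of $n$ cells has about as many reachable beliefs as a POMDP with $n^{1/3}$ states. These bounds give planning algorithms, and we prove matching lower bounds at inverse-polynomial accuracy. We know of no earlier bound of the form $\exp(T^c)$ with $c<1$ for such models.

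The exponents have a geometric explanation. Viewed from a frame that follows the commanded motion, each beacon or terrain patch draws a trail through the belief. The part of the trail drawn about $\tau$ steps ago has length $O(\tau)$ and has been blurred to width $\sqrt\tau$. It therefore has $O(\sqrt\tau)$ distinguishable pieces. A room of side $L$ holds at most $(L/\sqrt\tau)^D$ such pieces, and the two counts meet at $L^{D/(D+1)}$.

Several tools are borrowed. Compressing old sources is the idea behind fast evaluation of heat potentials [5]. We handle general linear dynamics with a log-determinant potential familiar from linear bandits [1], and walls with a discrete form of the two-sided Skorokhod map [10]. The step from covers to policies follows [6, 14].

Section 2 reviews POMDPs and Section 3 defines the models. Section 4 describes the belief update and the planner. Section 5 proves the upper and lower bounds, and Section 6 concludes.

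## 2 POMDPs

The state space is $\mathbb R^D$, and the action set $A$ and observation set $Z$ are finite. From state $s_{t-1}$, action $a_t$ earns $r(s_{t-1},a_t)$ and produces $s_t\sim p(\cdot|s_{t-1},a_t)$ and $z_t\sim p(\cdot|s_t,a_t)$. A policy maps observation sequences to actions. Its value is the expected sum of $T$ rewards, discounted by some $\gamma\le1$, when $s_0\sim b_0$.

We also allow an optional *task automaton*. It has a finite state set $\Omega$, a nonempty set of permitted actions in each state, and a deterministic update $\omega\mapsto\omega^{az}$. An ordinary POMDP has $|\Omega|=1$.

Write $\|\cdot\|$ for the total variation norm of a signed measure, which for densities is the $L^1$ norm. A kernel $K$ acts on measures by $Ku=\int K(s,\cdot)\,u(ds)$, and the distance between two kernels is $\sup_s\|K(s,\cdot)-K'(s,\cdot)\|$. Put

$$U_{az}(s,ds')=p(z|s',a)\,p(s'|s,a)\,ds',\qquad u_t=U_{a_tz_t}\cdots U_{a_1z_1}b_0 .$$

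The history has probability $\|u_t\|$, and its belief is $b_t=u_t/\|u_t\|$.

A finite set $\mathcal C$ of signed measures is a *$\delta$-cover* if, for every policy and every $t\le T$,

$$E\min_{c\in\mathcal C}\|b_t-c\|\le\delta .$$

One set must serve all policies, but very unlikely histories may be missed.

## 3 Switching dynamics with landmarks

As in [3], a hidden mode $h$ selects a linear Gaussian transition:

$$p(s'|s,a)=\sum_h p(h|s,a)\,\mathcal N\big(s';\zeta_{ha}\Pi(s)+\beta_{ha},\Sigma_{ha}\big).\tag{1}$$

The map $\Pi$ models walls and is specified below. Each of $p(h|s,a)$, $p(z|s',a)$ and $r(s,a)$ is a constant plus a finite sum of Gaussians with real weights. All covariances are positive definite.

The constants let the probabilities sum exactly to one, which finite Gaussian sums cannot do. A model of [3] whose probabilities sum to at most one takes this form once the missing probability is given to a default mode and a default observation.

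Call a mode *free* if the constant in $p(h|s,a)$ is positive. The other modes may have arbitrary matrices. We consider two settings.

**Open space.** Here $\Pi$ is the identity. Each action has a matrix $A_a$ such that every free mode has $\zeta_{ha}\in\{0,A_a\}$. Products of $k$ of the matrices $A_a$ have norm bounded by a polynomial in $k$.

The growth condition says that the joint spectral radius is at most one [2]. It holds for the relative ($\zeta=I$) and absolute ($\zeta=0$) transitions of [3], for rigid motions, and for a chain of integrators. The offsets of the free modes may differ, so the motion can be multi-modal everywhere.

**Room.** Here $\Pi$ clamps each coordinate to $[0,L]$, and every free mode has $\zeta_{ha}\in\{0,I\}$. We put $A_a=I$. The state is the position that the robot attempted to reach, and $\Pi(s)$ is where the walls stop it.

The set $X$ of *landmarks* consists of

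- the means of the observation Gaussians;
- the points $\zeta_{ha}\Pi(\mu)+\beta_{ha}$, where $\mu$ is the mean of a Gaussian in $p(h|s,a)$;
- the offsets $\beta_{ha}$ of free modes with $\zeta_{ha}=0$.

In a room we require the landmarks to lie within a bounded distance of $[0,L]^D$. The blind hallway task of [3], taken with hard walls, is a room with no landmarks.

Choose the unit of length so that all transition and observation covariances are at least $2I$ and $L$ is an integer. Put $n=L^D$.

The letter $C$ and the $O(\cdot)$ notation denote constants that depend on the model, including $D$. In a room they do not depend on $L$ or on the positions of the landmarks. They never depend on the horizon, the accuracy, the automaton or $b_0$.

The initial belief is arbitrary with a finite first moment. Let $R\ge2$ bound $E|s_0|$ and, in a room, also $L$. For the algorithm we assume that the $b_0$-probability of a box can be approximated in polynomial time.

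## 4 Point-based planning over a cover

### 4.1 Belief updates

We first separate the free motion from the effect of the landmarks. Throughout, $\xi$ denotes an independent standard normal vector.

**Lemma 1** *We can write $U_{az}=\kappa_{az}B_a+E_{az}$, where $\kappa_{az}\ge0$ and $\sum_z\kappa_{az}\le1$. The kernel $B_a(s,\cdot)$ is the law of $A_a\Pi(s)+\eta_a+\xi$ for a fixed subgaussian vector $\eta_a$, and*

$$E_{az}(s,\cdot)=\sum_{x\in X}e_{azx}(s,\cdot)*\mathcal N(0,I),\qquad \sup_s\int e^{|y-x|}\,|e_{azx}|(s,dy)\le C .$$

*Proof* Expand $p(z|s',a)\,p(s'|s,a)$. Letting the state tend to infinity shows that the mode constants and the observation constants each form a probability vector. The products of two constants with $\zeta_{ha}\neq0$ therefore give $\kappa_{az}B_a$, with $\eta_a$ a finite mixture of the laws $\mathcal N(\beta_{ha},\Sigma_{ha}-I)$. If there are no such terms, take $\kappa_{az}=0$ and $\eta_a=0$.

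Every other term has the form $w(s)\mathcal N(\cdot\,;m(s),\Sigma)$, with $\Sigma\succeq I$ fixed and

$$|w(s)|\le Ce^{-|m(s)-x|^2/C}$$

for some landmark $x$. Indeed, if the term contains an observation Gaussian, this follows from the product formula (9) in the Appendix. If it contains only a mode Gaussian with mean $\mu$, then $|m(s)-x|\le C|s-\mu|$. Otherwise it is an absolute transition and $m(s)=x$. Factoring out $\mathcal N(0,I)$ from each term proves the claim. □

Given a sequence of actions, let $B_{k,t}=B_{a_t}\cdots B_{a_{k+1}}$.

**Lemma 2** *Fix a policy and $t\le T$. With probability at least $1-\delta/2$,*

$$b_t=\theta B_{0,t}b_0+\sum_{k=1}^t\sum_{x\in X}B_{k,t}\big(\nu_{kx}*\mathcal N(0,I)\big),\tag{2}$$

*where $\theta\ge0$, the $\nu_{kx}$ are signed measures, and*

$$\theta+\sum_{k,x}\int e^{|y-x|}\,|\nu_{kx}|(dy)\le CT/\delta .\tag{3}$$

*Moreover $E|s_t|\le CT^CR$.*

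*Proof* Let $\kappa_{k,t}=\prod_{k<j\le t}\kappa_{a_jz_j}$. Expanding $u_t$ according to the last factor $E$ gives

$$u_t=\kappa_{0,t}B_{0,t}b_0+\sum_{k=1}^t\kappa_{k,t}B_{k,t}E_{a_kz_k}u_{k-1}.\tag{4}$$

Put $W=\kappa_{0,t}+\sum_k\kappa_{k,t}\|u_{k-1}\|$. Summing $\kappa_{k,t}$ successively over $z_t,\dots,z_{k+1}$ gives at most one, even though the actions depend on earlier observations. Summing $\|u_{k-1}\|$ over $z_1,\dots,z_k$ gives $|Z|$. Hence

$$\sum_{z_{1:t}}W\le1+t|Z|,$$

and so $E[W/\|u_t\|]\le1+t|Z|$. Divide (4) by $\|u_t\|$ and apply Markov's inequality and Lemma 1 to obtain (2) and (3).

Free motion increases first moments by at most a polynomial factor in open space, and returns to the room otherwise. Thus (4) gives $\int|s|\,du_t\le CT^CRW$. Summing over histories proves the last claim. □

We call $\nu_{kx}$ a *source* of *age* $t-k$.

### 4.2 Planning

We store $\alpha$-functions on a grid of polynomial size. For a parameter $R'$, divide $[-R',R']^D$ into cells of side $1/R'$. Let $\hat U_{az}(s,\cdot)$ and $\hat r(s,a)$ be the values of $U_{az}$ and $r$ at the center of the cell containing $s$, and zero outside the cube. A *backup* at time $t$ and automaton state $\omega$ is a function

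$$\alpha(s)=\hat r(s,a)+\gamma\sum_z\int\alpha_z(s')\,\hat U_{az}(s,ds'),\qquad \alpha_z\in\Gamma_{t+1,\omega^{az}},\tag{5}$$

where $a$ is permitted at $\omega$.

> **Algorithm 1** Point-based value iteration over a cover
>
> 1. List a $\delta$-cover $\mathcal C$, and set $\Gamma_{T,\omega}=\{0\}$ for every $\omega$.
> 2. For $t=T-1,\dots,0$, each $\omega\in\Omega$ and each $c\in\mathcal C$, add to $\Gamma_{t,\omega}$ a backup (5) that maximizes $\langle\alpha,c\rangle$. Record its action and successors.
> 3. At time 0 and the initial automaton state, choose the $\alpha$ that maximizes $\langle\alpha,b_0\rangle$. Return this number and the recorded policy.

For each action, the maximization in step 2 separates over the observations. The running time is therefore polynomial in $T$, $|\Omega|$, $R'$ and $|\mathcal C|$.

## 5 Analysis

Let $T\ge2$ and $\delta,\epsilon\le1/2$, and define

$$\Psi=\begin{cases}\sqrt T&\text{in open space,}\\ \min\{\sqrt T,\;n^{1/(D+1)}\}&\text{in a room,}\\ 1&\text{in a room with no landmarks.}\end{cases}$$

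Put $\lambda=\lceil C_0\log(TR/\delta)\rceil$ for a large constant $C_0$.

**Theorem 1** *Every model of Section 3 has a $\delta$-cover of size at most $\exp(\Psi\lambda^C)$, which can be listed in time $\exp(\Psi\lambda^C)$.*

*In open space, for each policy and each $t\le T$, the belief $b_t$ is with probability at least $1-\delta$ within $\delta$ of $\theta B_{0,t}b_0+f$. Here $0\le\theta\le CT/\delta$, and $f$ is a signed sum of $O(\sqrt T\lambda^{1+3D/2})$ Gaussians.*

**Theorem 2** *For every model of Section 3, Algorithm 1 with suitable $\delta$ and $R'$ returns an $\epsilon$-optimal policy, and the optimal value to within $\epsilon$, in time*

$$\mathrm{poly}(|\Omega|)\cdot\exp\big(C\Psi\log^C(TR/\epsilon)\big).$$

Truncating the horizon gives time $\exp(\tilde O((1-\gamma)^{-1/2}))$ for the infinite-horizon discounted problem. We first deduce Theorem 2 from Theorem 1.

*Proof of Theorem 2* Fix a policy and define $\hat u_t$ using $\hat U$ in place of $U$. The map $s\mapsto p(\cdot|s,a)$ is $C$-Lipschitz in total variation, and $\sum_z\|\hat U_{az}u\|\le\|u\|$. Telescoping the product and using the moment bound of Lemma 2 gives

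$$\sum_{z_{1:t}}\|\hat u_t-u_t\|\le\sum_{k<t}\Big(\frac C{R'}+P(|s_k|\ge R')\Big)\le\delta$$

for a suitable $R'=(TR/\delta)^{O(1)}$. Rewards are bounded and Lipschitz, so the value of every policy changes by at most $CT\delta$ on passing to the grid model.

Let $\hat V_{t,\omega}(u)=\max_{\alpha\in\Gamma_{t,\omega}}\langle\alpha,u\rangle$. All backups are bounded by $CT$. The backup selected for $c$ is also best for $pc$ whenever $p\ge0$, so at $u$ it loses at most $2CT\|u-pc\|$ against any other backup. Thus, for every permitted action,

$$\hat V_{t,\omega}(u)\ge\langle\hat r(\cdot,a),u\rangle+\gamma\sum_z\hat V_{t+1,\omega^{az}}(\hat U_{az}u)-2CT\|u-pc\| .$$

Apply this at each history of an arbitrary permitted policy. Take $u=\hat u_t$ and $p=\|u_t\|$, and let $c$ be the point of the cover nearest to $b_t$. At each time the terms $\|u-pc\|$ sum to at most $2\delta$. The number returned is therefore at least the grid value of that policy minus $4CT^2\delta$. It is also exactly the grid value of the returned policy.

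Now take $\delta=\epsilon/(C'T^2)$ for a large constant $C'$. The algorithm needs only cell masses, to inverse-polynomial accuracy. In fixed dimension each can be computed by quadrature in time $e^{O(\lambda)}$. □

We turn to Theorem 1. Call a quantity *negligible* if it is at most $(\lambda TR/\delta)^Ce^{-\lambda}$ with $C$ independent of $C_0$. For large $C_0$ such a quantity is below $\delta/2$.

We put $b_0$ and the zero measure in the cover. By Lemma 2 it then suffices to cover the measures (2) satisfying (3), for $1\le t\le T$, with negligible error. By (3) we may also assume that each $\nu_{kx}$ is supported within distance $\lambda$ of $x$.

### 5.1 Open space

Fix the actions and $t$, and write $\eta_j$ for the independent copy of $\eta_{a_j}$ used at step $j$. Define

$$\Phi_k=A_{a_t}\cdots A_{a_{k+1}},\qquad G_k=\sum_{j=k}^t\Phi_j\Phi_j^{\top},\qquad d_k=\log\det G_k ,$$

with $\Phi_t=I$. A unit source placed at $y$ at time $k$ contributes to (2) the law of

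$$\Phi_ky+\sum_{j>k}\Phi_j\eta_j+\sum_{j\ge k}\Phi_j\xi_j .\tag{6}$$

The numbers $d_k$ decrease to $d_t=0$, and polynomial growth gives $d_1=O(\log T)$. Divide $\{1,\dots,t\}$ into blocks on which both $\lfloor k/\sqrt T\rfloor$ and $\lfloor\sqrt T\,d_k\rfloor$ are constant. Both sequences are monotone, so there are $O(\sqrt T\log T)$ blocks. We show that all the sources in one block can share a few Gaussians.

Let $[p,q]$ be a block and put $M_j=G_q^{-1/2}\Phi_j$. Then $\sum_{j\ge q}\|M_j\|_F^2=D$. Since $\operatorname{tr}Y\le\det(I+Y)-1$ for $Y\succeq0$,

$$\sum_{p\le j<q}\|M_j\|_F^2\le e^{d_p-d_q}-1\le\frac2{\sqrt T}.$$

As $q-p\le\sqrt T$, the Cauchy–Schwarz inequality gives

$$\sum_{p\le j\le q}\|M_j\|_F\le\sqrt2+\sqrt D .$$

For $k\in[p,q]$, multiply (6) by $G_q^{-1/2}$. The result has the law of $m+Y+\xi$, where $m=\sum_{j>q}M_jE\eta_j$ depends only on the block, and

$$Y=M_ky+\sum_{k<j\le q}M_jE\eta_j+\sum_{j>k}M_j(\eta_j-E\eta_j)+\sum_{k\le j<q}M_j\xi_j .$$

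The first term is $O(\lambda)$ and the second is $O(1)$. The rest is a centered subgaussian vector with parameter $O(1)$. Hence $|Y|\le C\lambda$ except with negligible probability.

By Lemma 4 in the Appendix, the whole block is within negligible distance of a signed sum of $O(\lambda^{3D/2})$ Gaussians with covariance $G_q/2$. Summing over blocks gives the function $f$ of Theorem 1.

The measure $B_{0,t}b_0$ is the law of $\Phi_0s_0$ convolved with the law of $\sum_{j\ge1}\Phi_j(\eta_j+\xi_j)$. The latter is (6) with $k=1$ and $y=\eta_1$, so it too is approximated by $O(\lambda^{3D/2})$ Gaussians.

We have described $b_t$ by $\theta$, $\Phi_0$ and the parameters of $O(\sqrt T\lambda^{1+3D/2})$ Gaussians. All parameters are bounded by $(\lambda T/\delta)^C$, and all covariances are at least $I/2$. Rounding the parameters to multiples of $e^{-\lambda}$ causes negligible error, where for $\Phi_0$ we use $E|s_0|\le R$. Each parameter then takes $O(\lambda)$ bits. Listing all descriptions proves Theorem 1 in open space. □

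### 5.2 Motion between two walls

When $D\ge2$ the walls of a room are extended objects, and they cannot be treated as a bounded number of landmarks. Instead we show that in each coordinate they leave only a bounded number of sharp edges at each scale.

One coordinate of $m\le T$ free steps evolves as

$$x_j=\Pi(x_{j-1})+v_j+\tilde\eta_j+\xi_j ,$$

where $v_j=O(1)$ is the mean offset and $\tilde\eta_j$ is centered and subgaussian. Call a sequence *regular* if, for every $q$, each sum of $q$ consecutive terms has absolute value at most $\lambda\sqrt q$. Both $\tilde\eta$ and $\xi$ are regular except with negligible probability.

Fix a regular $\tilde\eta$, and let $K(x,\cdot)$ be the law of $x_m$ given $x_0=x$. Let $\chi(x)$ be the endpoint when $\tilde\eta=\xi=0$. The map $\chi$ is 1-Lipschitz and takes values in $[-C,L+C]$.

**Lemma 3** *There is a partition of $\mathbb R$ into cells with integer endpoints, depending only on $v_1,\dots,v_m$. It consists of a uniform grid with spacing in $(\sqrt m/2,\sqrt m]$ and $O(\lambda^2)$ further points. For every regular $\tilde\eta$ the following hold up to negligible error.*

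1. *For each $x$, the density $K(x,\cdot)$ is a polynomial of degree at most $\lambda$ on each cell. It vanishes on cells farther than $4\lambda\sqrt m$ from $\chi(x)$.*
2. *On each cell, $x\mapsto K(x,\cdot)$ is a polynomial of degree at most $\lambda$ with coefficients in $L^1$.*
3. *After removing $O(\lambda^2)$ cells that do not depend on $\tilde\eta$, at most three intervals remain. On each of them $K(x,\cdot)$ is either independent of $x$ or equal to $\mathcal N(x+\sum_j(v_j+\tilde\eta_j),m)$.*

*Proof* Consider a window of $q$ consecutive steps, and let $V$ be the sum of its $v_j$. After subtracting the accumulated displacement, each step is a clamp onto a translate of $[0,L]$. A composition of clamps is a clamp. Without noise, the window therefore acts as $x\mapsto\Pi_I(x)+V$, where $\Pi_I$ clamps onto an interval $I$ that may be a single point.

If $\xi$ is regular, the noise moves each translate by at most $\rho=2\lambda\sqrt q$. A clamp is the median of three numbers, and the median is 1-Lipschitz in their maximum norm. With noise, the window therefore acts as

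$$x\mapsto\Pi_{I'}(x)+V+S ,\tag{7}$$

where $S$ is the total noise, $|S|\le\rho$, and the endpoints of $I'$ are within $\rho$ of those of $I$.

*The partition.* Start with the multiples of the largest power of two not exceeding $\sqrt m$. For each power of four $q$ with $4\le q\le m$, mark the endpoints of $I$ for the first $q$ steps and the endpoints of $I+V$ for the last $q$ steps. Add all multiples of $\sqrt q/2$ within $6\lambda\sqrt q$ of these marks. This adds $O(\lambda^2)$ points.

For a cell $J$, let $q$ be the least power of four with $|J|\le\sqrt q$. If $q\ge4$, then $J$ is farther than $2\rho=4\lambda\sqrt q$ from the marks for $q$. Otherwise the added points would force $|J|\le\sqrt q/2$.

*Part 1.* Suppose $q\ge4$, and apply (7) to the last $q$ steps with $\xi$ regular. If $J$ lies outside $I+V$, then $x_m\notin J$. If $J$ lies inside $I+V$, then $x_m\in J$ exactly when $x_{m-q}+V+S\in J$, and in that case the two are equal. This is because either condition places $x_{m-q}$ in the interior of $I'$.

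On $J$, the law of $x_m$ thus agrees up to negligible error with zero or with a mixture of Gaussians of variance $q$. For $q=1$ this is true because of the last noise term. Since $|J|\le\sqrt q$, Taylor's theorem and (10) give a polynomial with error at most $1/\sqrt{(\lambda+1)!}$. The statement about the support is (7) for the whole window.

*Part 2.* Suppose $q\ge4$, and apply (7) to the first $q$ steps with $\xi$ regular. If $J$ lies outside $I$, then $x_q$ is the same for all starting points in $J$. If $J$ lies inside $I$, then $x_q=x+V+S$. In the second case $K(x,\cdot)$ is, up to negligible error, a fixed Markov kernel applied to a Gaussian of variance $q$ whose mean is $x$ plus a constant. Expand in $x$ using (10). For $q=1$ the same expansion applies to the first step, since $\Pi$ is the identity or a constant on $J$.

*Part 3.* Apply (7) to the whole window, and remove the cells within $2\lambda\sqrt m$ of the endpoints of $I$. □

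### 5.3 Rooms

Given the offsets $\tilde\eta$, the $D$ coordinates move independently, so the free kernel is a product of kernels from Lemma 3. The partitions do not depend on $\tilde\eta$. Approximation by piecewise polynomials is therefore preserved when we average over $\tilde\eta$ and integrate against a source.

A *patch* is a polynomial of degree at most $\lambda$ in each variable, restricted to a box with integer corners. Put $m^*=\lceil L^{2D/(D+1)}\rceil$. We treat the terms of (2) in three groups.

*Old sources.* Sources of age at least $m^*$ occur only if $m^*\le T$, in which case $\Psi=L^{D/(D+1)}$. At time $t-m^*$ they form one signed measure of norm $O(T/\delta)$. Apply Lemma 3(1) to the last $m^*$ steps. Only $O(L/\sqrt{m^*}+\lambda^2)$ cells occur in each coordinate, so these sources need

$$O\big((L^{1/(D+1)}+\lambda^2)^D\big)=O(\Psi\lambda^{2D})$$

patches in total.

*Young sources.* Group the remaining sources by their landmark $x$ and by $i=\lfloor\sqrt{t-k}\rfloor$. There are $O(\Psi)$ groups.

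Let $i\ge1$. At time $t-i^2$ the sources of the group have moved for at most $2i$ steps. Clamping does not increase the distance to $\Pi(x)$, so all but a negligible part of their mass lies within $C\lambda i$ of $x$. Apply Lemma 3(1) with $m=i^2$. Since $\chi$ is 1-Lipschitz, only $O(\lambda^2)$ cells occur in each coordinate, and the group needs $O(\lambda^{2D})$ patches.

For $i=0$, expand $\nu_{tx}*\mathcal N(0,I)$ on the unit boxes within $O(\lambda)$ of $x$.

*The initial belief.* Since $b_0$ is arbitrary, we describe the kernel $B_{0,t}$ itself. Fix one coordinate and take $m=t$. A *piece* is either the indicator of a half-line with an integer endpoint, or a monomial of degree at most $\lambda$ restricted to a bounded interval with integer endpoints. Monomials are taken in the variable that rescales their interval to $[0,1]$.

Up to negligible error, $K(x,y)$ is a linear combination of $\lambda^C$ kernels of the forms

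$$\phi(x)\psi(y)\qquad\text{and}\qquad\phi(x)\psi(y-x),$$

where $\phi$ and $\psi$ are pieces and the list of kernels does not depend on $\tilde\eta$. There are three cases.

- On each cell removed in Lemma 3(3), interpolate in $x$ at $\lambda+1$ Chebyshev nodes. The Lebesgue constant is $O(\log\lambda)$, so the error is negligible by Lemma 3(2). Apply Lemma 3(1) at each node.
- On an interval where $K(x,\cdot)$ is constant, apply Lemma 3(1) at one point.
- On the remaining interval, $K$ is a Gaussian in $y-x$ with variance $m$ and mean within $\lambda\sqrt m$ of $\sum_jv_j$. Expand it on $O(\lambda)$ cells of the uniform grid.

Taking products and averaging over $\tilde\eta$ expresses $B_{0,t}$, with negligible error, through $\lambda^C$ product kernels.

*Counting.* A polynomial of degree $\lambda$ on $[0,1]$ has coefficients at most $e^{C\lambda}$ times its $L^1$ norm. Hence every coefficient and every endpoint above is bounded by $e^{C\lambda}$. Round the coefficients and $\theta$ to multiples of $e^{-\lambda}$. The error is negligible, and the belief is now described by $\Psi\lambda^C$ bits. If there are no landmarks, only the last group is present and $\lambda^C$ bits suffice. Listing all descriptions completes the proof of Theorem 1. □

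### 5.4 Lower bounds

One landmark is enough to attain both exponents. The exponential time hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$ [7].

**Theorem 3** *For every $D$ there is a fixed model with one landmark and with the following property, both in open space and in a room. For each large even $k$, with $N=k^D$, there are an initial belief, a horizon $T=\Theta(N^2\log N)$ and, in the room setting, a size $n=\Theta(N^{D+1}\log^DN)$, with $R\le T^C$, such that:*

1. *Every $T^{-C}$-cover has $2^{\Omega(N)}$ elements.*
2. *For $D=1$ in open space and some $\delta\ge T^{-C}$, the sum $f$ in Theorem 1 needs $\Omega(N)$ Gaussians.*
3. *Under ETH, no algorithm approximates the optimal value to within $T^{-C}$ in time $2^{o(N)}$, when given a task automaton of size polynomial in $N$.*

Here $N=\Omega(\sqrt{T/\log T})$ and $N=\Omega(n^{1/(D+1)}/\log n)$.

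*Proof* We ignore the constant rescaling of Section 3 and center the coordinates at the landmark. Let $g(s)=e^{-|s|^2/2}$. Every action has dynamics $s'=\Pi(s)+\beta_a+\xi$. There are $2D$ moves with $\beta_a=\pm e_i$, and four actions with $\beta_a=0$:

- *wait* has no further effect;
- *flip* returns a fair coin as its observation;
- *probe* returns 1 with probability $g(s')$;
- *collect* earns reward $g(s)$.

All other observations and rewards are zero.

Put $\ell=\lceil C_1N\log N\rceil$, $T=3N\ell$ and $L=8k\ell$. Let $b_0$ be uniform on $[-L/2,L/2]^D$, which is the room if there is one. The $N$ *sites* are the points $x_i$ of $\ell\{0,\dots,k-1\}^D$, listed so that consecutive sites are adjacent. The robot is *at* site $i$ when its total commanded displacement is $x_i$.

For a set $S$ of sites, the *tour* $S$ visits the sites in order. It probes at each $i\in S$, at a time $t_i$, and waits for one step at the others. All tours end at the same time $t_0$.

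Suppose that after the tour the robot moves directly to site $j$ and collects from the state $s_t$. We claim that

$$E\Big[g(s_t)\prod_{i\in S}\big(1-g(s_{t_i})\big)\Big]=r_0\Big(1-\frac{\mathbf 1[j\in S]}{(2+t-t_j)^{D/2}}\Big)+O(N^{-C_2}),\tag{8}$$

where $r_0=(2\pi)^{D/2}L^{-D}$, and $C_2$ can be made arbitrarily large by increasing $C_1$.

Since $\ell^2/T\ge(C_1/3)\log N$, the accumulated noise stays below $\ell/8$ except with probability $O(N^{-C_2})$. On this event, free motion changes each coordinate by less than $k\ell$ between any two times. A trajectory that comes within $\ell$ of the landmark therefore never touches a wall, and on other trajectories $g\le e^{-\ell^2/2}$. We may thus ignore the walls.

On the same event, $|s_t-s_{t_i}|\ge3\ell/4$ for $i\ne j$, so $g(s_t)g(s_{t_i})\le e^{-\ell^2/8}$. Up to the stated error, the left side of (8) is therefore

$$Eg(s_t)-\mathbf 1[j\in S]\,E\big[g(s_t)g(s_{t_j})\big].$$

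Extending the integral over $s_0$ from the cube to $\mathbb R^D$ again changes this by $O(N^{-C_2})$. Evaluating the two Gaussian integrals proves (8).

The same argument shows that all probes return 0 with probability $P_S=1-|S|r_0+O(N^{-C_2})\ge1/2$. Put $\Delta=r_0(T+2)^{-D/2}$. For large $N$ we have $\Delta\ge N^{-C}$ with $C$ independent of $C_1$. We fix $C_1$ so that the errors $O(N^{-C_2})$ are insignificant below.

*Part 1.* Let $b_S$ be the belief after tour $S$ when all probes return 0. Consider distinct sets $S,S'$ of size $N/2$, and choose $j\in S\setminus S'$. The value of moving to site $j$ and collecting is a $[0,1]$-valued function of the state. By (8), its integrals against $b_S$ and $b_{S'}$ differ by at least $\Delta/2$, so $\|b_S-b_{S'}\|\ge\Delta/2$.

Each $b_S$ is reached with probability at least $1/2$ under some policy, so a $\delta$-cover has a point within $2\delta$ of it. For $\delta<\Delta/8$ these $\binom N{N/2}$ points are distinct.

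*Part 2.* Let $S$ contain every second site and take $\delta=\Delta/8$. Suppose that $\|b_S-\theta B_{0,t_0}b_0-f\|\le\delta$, where $0\le\theta\le CT/\delta$ and $f$ has $M$ components. The function $F(p)=\int f(s)g(s+p)\,ds$ is also a sum of $M$ Gaussians.

The calculation of (8) applies with $g(s_t)$ replaced by $g(s_{t_0}+x_j-x_N)$ and $t$ by $t_0$. It shows that the numbers $F(x_j-x_N)$ lie alternately above and below the constant $r_0/P_S-\theta r_0-\Delta/2$. Replace this constant by a multiple of a very wide Gaussian, and perturb the variances to make them distinct. We obtain a sum of at most $M+1$ Gaussians with at least $N-1$ zeros. Lemma 5 in the Appendix gives $2M\ge N-1$.

*Part 3.* Take a 3-CNF formula and pad it to $N/2$ variables, which increases their number by at most a constant factor. Repeat clauses so that their number $m=O(N^3)$ is a power of two. Assign the two literals of each variable to consecutive sites.

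The automaton enforces the following protocol.

1. The robot makes a tour, probing exactly one site of each pair. This declares the probed literal false.
2. It flips $\log_2m$ coins, which select a clause.
3. It names a literal of that clause by two choices between *wait* and *flip*.
4. It moves to the site of that literal and collects once.

After collecting, or after any probe returns 1, it can only wait. The protocol takes at most $T$ steps and needs polynomially many automaton states.

During the tour only the all-zero observation sequence can lead to reward. A policy therefore fixes one assignment before the clause is drawn. If the formula is satisfiable, (8) shows that the optimal value is $r_0+O(N^{-C_2})$. Otherwise, with probability at least $1/m$ every literal of the chosen clause has been probed, and the value is at most $r_0-\Delta/m+O(N^{-C_2})$. Approximating the value to within $\Delta/(4m)$ thus decides satisfiability. □

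### 5.5 Analysis summary

Table 1 compares our bounds with those obtained by enumerating histories or gridded beliefs.

**Table 1** Logarithm of the cover size and of the planning time, for a fixed model at inverse-polynomial accuracy, omitting polylogarithmic factors

| Setting | Enumeration | Theorems 1 and 2 | Theorem 3 |
|---|---|---|---|
| Open space | $T$ | $\sqrt T$ | exponent is optimal |
| Room | $\min\{T,n\}$ | $\min\{\sqrt T,\ n^{1/(D+1)}\}$ | both exponents are optimal |
| Room with no landmarks | $\min\{T,n\}$ | $1$ | not applicable |

The lower bounds on covers are unconditional and use no automaton. The lower bound on time assumes ETH and uses one.

## 6 Conclusion

When switching and sensing depend on the state only near finitely many landmarks, Gaussian noise limits how much of the history a belief can retain. For the models of Section 3 the amount is about $\sqrt T$ bits, and in a room it is at most about $n^{1/(D+1)}$ bits. Point-based value iteration attains the corresponding running times. The covering proof uses the landmarks only through Lemma 1, so it applies to any other local behavior with the same decomposition.

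The results are asymptotic. The constants depend on the landmark widths and step sizes relative to the noise, and the powers of the logarithms grow with $D$. Our lower bounds do not address constant accuracy. We also do not know whether the square-root bound survives exponentially expanding free dynamics, or a hidden choice among several nonzero free matrices.

## Appendix

The product of two Gaussian densities is

$$\mathcal N(s;m,\Sigma)\,\mathcal N(s;\mu,\Sigma')=\mathcal N(m;\mu,\Sigma+\Sigma')\,\mathcal N\big(s;\mu+\Sigma''\Sigma^{-1}(m-\mu),\Sigma''\big),\tag{9}$$

where $\Sigma''=(\Sigma^{-1}+\Sigma'^{-1})^{-1}$. The standard bounds on Hermite functions show that the univariate standard normal density $\varphi$ satisfies

$$\|\varphi^{(j)}\|_1\le\sqrt{j!},\qquad\|\varphi^{(j)}\|_\infty\le\sqrt{j!}.\tag{10}$$

The next approximation is standard. See [12] for sharp results of this kind.

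**Lemma 4** *If $|y|\le C\lambda$, then $\mathcal N(y,I)$ is within $O(e^{-\lambda})$ of a nonnegative combination, of total weight $O(1)$, of the Gaussians $\mathcal N(g,I/2)$ with $g\in\lambda^{-1/2}\mathbb Z^D$ and $|g|\le(C+1)\lambda$. There are $O(\lambda^{3D/2})$ such Gaussians.*

*Proof* Give the lattice point $g$ the weight $\lambda^{-D/2}\mathcal N(g;y,I/2)$. By (9), the combination over the whole lattice has density

$$\mathcal N(s;y,I)\sum_g\lambda^{-D/2}\,\mathcal N\big(g;\tfrac{s+y}2,I/4\big).$$

By Poisson summation the sum is $1+O(e^{-\pi^2\lambda/2})$, uniformly in $s$. The points with $|g-y|>\lambda$ have total weight $O(e^{-\lambda})$. □

**Lemma 5** (Kalai, Moitra and Valiant [8]) *A nonzero linear combination of $M$ univariate Gaussian densities with distinct variances has at most $2(M-1)$ real zeros.*
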